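# The Price of Robustness for Learned Step Sizes: From the Silver Rate to the Chebyshev Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to logarithmic factors, how much worst-case performance gradient descent must give up to be fast on quadratic data. The method uses $K$ predetermined nonnegative step sizes, the data have spectral density of order $\lambda^{\alpha-1}$ near zero, and the worst case ranges over all smooth convex functions. If the normalized worst-case loss may be as large as $e^m$, with $1\le m\le K$, the best expected loss is

$$\big(K^{p}m^{2-p}\big)^{-(1+\alpha)},\qquad p=\log_2(1+\sqrt2),$$

up to a factor polylogarithmic in $K/m$. Allowing a polynomially large worst case therefore gains only logarithmic factors, and Chebyshev speed forces an exponentially large one. We prove the corresponding trade-off for linear convergence on strongly convex quadratics. Both upper bounds are attained by placing silver schedules between Chebyshev steps. As a consequence, on power-law data with many samples and a wide enough parameter box, distributionally robust learning to optimize returns step sizes with a superpolynomial worst case once its radius is below an explicit power of $K$.

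## 1 Introduction

When gradient descent is run on many similar convex problems, its step sizes can be designed in two ways. Worst-case design minimizes the value of the performance estimation problem (PEP) [3, 4]. For $K$ predetermined steps on smooth convex functions, the optimal value has the *silver* order $K^{-p}$, where $p=\log_2(1+\sqrt2)\approx1.27$ [6, 12].

Learning to optimize (L2O) minimizes the average loss on training instances instead. On quadratic instances it can use Chebyshev steps [5], which replace $K^p$ by $K^2$. Learned steps can fail badly elsewhere. In the LASSO experiment of Ranjan, Park, and Stellato [1], the mean out-of-distribution loss of learned ISTA steps rises from about $49$ at $K=1$ to about $6\cdot10^6$ at $K=15$.

Those authors connect the two designs by distributionally robust learning to optimize (DR-L2O), in which a Wasserstein radius $\varepsilon$ moves the objective from L2O to PEP. For a suitable radius, their Theorem 2 bounds the risk of the learned method with high probability by two quantities: the L2O optimum plus a multiple of $\varepsilon$, and the optimal PEP value. Both bounds concern the risk under the data distribution. They leave open how small the *worst-case* loss of a method with such a risk can be.

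We answer this question for nonnegative step sizes and quadratic data. Table 1 summarizes the answer, which has three parts.

1. **Long steps cost robustness.** A schedule with worst-case loss at most $e^m$ has at most about $Kt^{-1/p}+m$ steps longer than $t$, up to logarithmic terms in $t$ (Theorem 1).
2. **Matching bounds on the trade-off.** We find the best risk on power-law spectra (Theorem 2) and the best iteration count on strongly convex quadratics (Theorem 3), subject to a bound on the smooth convex worst case. The bounds match up to logarithmic factors, and up to constants at the Chebyshev end.
3. **Limits of DR-L2O.** On power-law data and for large samples, we bound from below the worst-case loss of every DR-L2O solution over a wide box of step sizes, in terms of the radius (Corollary 1).

| Allowed worst-case loss | Speed $\Lambda$ |
|---|---|
| polynomial in $K$ | $K^{p}$, up to logarithms |
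| $\exp(K^\beta)$ with $0<\beta<1$ | $K^{p+(2-p)\beta}$, up to logarithms |
| $\exp(K)$, or unrestricted | $K^2$, up to constants |

*Table 1. Under Assumption 1, the best risk of $K$ nonnegative steps is $\Lambda^{-(1+\alpha)}$.*

Our hard functions adapt constructions of Jung, Cho, and Yun [9] and Ye and Liu [10]. Appendix A describes what we take from these and other works.

## 2 Step-size schedules and the two design objectives

### 2.1 Worst-case loss

An *instance* $z=(f,x^0)$ consists of a convex $1$-smooth function on some $\mathbf R^d$ and a point within distance $1$ of a minimizer $x^\star$. Other smoothness constants and distances follow by scaling. A *schedule* $\theta\in\mathbf R_+^K$ generates

$$x^k=x^{k-1}-\theta_k\nabla f(x^{k-1}),\qquad k=1,\dots,K.$$

Its loss and worst-case loss are

$$\ell(\theta,z)=f(x^K)-f(x^\star),\qquad W(\theta)=\sup_z\ell(\theta,z).$$

Thus $W$ is the PEP value. Our hard instances have dimension at most $K+1$.

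### 2.2 Risk on quadratic data

Let $\mathbf P$ be a distribution of instances with $f(x)=\frac12(x-x^\star)^TQ(x-x^\star)$ and $0\preceq Q\preceq I$. Its *spectral measure* is $\sigma(E)=\mathbf E\|\mathbf 1_E(Q)(x^0-x^\star)\|^2$, which has mass at most $1$. In terms of the residual polynomial $q_\theta(\lambda)=\prod_k(1-\theta_k\lambda)$, the risk is

$$\mathcal R(\theta,\mathbf P)=\mathbf E_{z\sim\mathbf P}\,\ell(\theta,z)=\frac12\int\lambda\,q_\theta(\lambda)^2\,d\sigma(\lambda).\tag{1}$$

**Assumption 1 (Power-law spectrum).** There are $\alpha,c_1,c_2>0$ and $\lambda_0\in(0,1]$ such that, on $(0,\lambda_0]$, the measure $\sigma$ has a density between $c_1\lambda^{\alpha-1}$ and $c_2\lambda^{\alpha-1}$.

This is the spectral behavior studied in [2, Section 2.2]. For example, $f(x)=\lambda x^2/2$ with $x^0=1$ and $\lambda$ uniform on $[0,1]$ gives $\alpha=1$.

Throughout, $\rho=1+\sqrt2=2^p$ and $\nu=1/p$. Positive constants $c,C$ may change from line to line. They are absolute unless Assumption 1 is in force, in which case they may depend on its parameters. The exponent $D$ is absolute, and $D=132$ works in every statement.

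## 3 Long steps and the worst-case loss

We first construct schedules that trade robustness for speed. We then give the two estimates behind the lower bounds. All proofs are in Appendix B.

### 3.1 Interleaved schedules

The silver schedules [6] are defined by $S_0=()$ and $S_{j+1}=(S_j,\,1+\rho^{j-1},\,S_j)$. The schedule $S_j$ has $2^j-1$ steps with sum $\rho^j-1$.

We use the following result of Grimmer, Shu, and Wang [7, Definition 3, Theorem 3, and Lemma 4]. If $S_j$ maps $x$ to $x^+$ on a convex $1$-smooth function with minimizer $x^\star$, and $\eta=\rho^{-j}$, then

$$\tfrac{1-\eta}2\|\nabla f(x^+)\|^2+\tfrac{\eta^2}2\|x^+-x^\star\|^2+(\eta-\eta^2)(f(x^+)-f^\star)\le\tfrac{\eta^2}2\|x-x^\star\|^2 .$$

Write $R=\|x-x^\star\|$. Since $\frac12\|\nabla f(x^+)\|^2\le f(x^+)-f^\star\le\frac12\|x^+-x^\star\|^2$, it follows that

$$\|x^+-x^\star\|\le R,\qquad\|\nabla f(x^+)\|\le\rho^{-j}R,\qquad f(x^+)-f^\star\le\tfrac12\rho^{-j}R^2.\tag{2}$$

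A silver block thus damps the eigenvalues above $\rho^{-j}$. We treat the smaller eigenvalues with $M$ Chebyshev steps:

$$H_{j,M}=(S_j,b_1,S_j,b_2,\dots,b_M,S_j),\qquad b_i=\frac{\rho^j}{4\sin^2\frac{\pi i}{2M+1}}.$$

**Proposition 1.** *For integers $j,M\ge0$, the schedule $H_{j,M}$ has $(M+1)2^j-1$ steps. On every convex $1$-smooth function, it multiplies the distance to a minimizer by at most $5^M$. Its residual polynomial satisfies*

$$q(\lambda)^2\le\min\Big\{1,\frac1{\Lambda_0\lambda}\Big\}\quad\text{for }0<\lambda\le1,\qquad\text{where }\Lambda_0=\frac{(M+1)^2\rho^j}4 .$$

### 3.2 Robust schedules have few long steps

For $t>0$, define

$$\mu_\theta(t)=\sum_{k=1}^K\min\{1,\theta_k/t\}.$$

This counts each step of length at least $t$ once and each shorter step fractionally.

**Theorem 1.** *Let $\theta\in\mathbf R_+^K$ and $m\ge0$ satisfy $W(\theta)\le e^m$. Then, for every $t\ge1$,*

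$$\mu_\theta(t)\le CKt^{-1/p}\log^{48}(et)+\log t+m.$$

Apart from the logarithm, the first term is the frequency of long steps in the silver schedule. Each further long step costs a constant factor in the worst case, wherever it is placed.

### 3.3 Fast schedules have many long steps

The same quantity limits progress on quadratics.

**Proposition 2.** *Let $0<t\le T/4$, and let $\xi$ have the arcsine density $1/\big(\pi\sqrt{(\xi-t)(T-\xi)}\big)$ on $[t,T]$. Every $\theta\in\mathbf R_+^K$ satisfies*

$$\mathbf E\log|q_\theta(1/\xi)|\ge-3\sqrt{t/T}\;\mu_\theta(t).$$

To halve the error at all eigenvalues in $[1/T,1/t]$, a schedule therefore needs $\mu_\theta(t)\ge c\sqrt{T/t}$. At the scale $t=(K/m)^p$, Theorem 1 allows $\mu_\theta(t)$ to be about $m$. This comparison gives the speed limit $T\approx m^2(K/m)^p$ that the next section makes precise.

## 4 The trade-off between risk and robustness

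The results of this section are proved in Appendix C.

### 4.1 Power-law spectra

For $1\le m\le K$, put $\Lambda(K,m)=K^pm^{2-p}$.

**Theorem 2.** *Suppose Assumption 1 holds, and let $1\le m\le K$.*

*(i) Every $\theta\in\mathbf R_+^K$ with $W(\theta)\le e^m$ satisfies*

$$\mathcal R(\theta,\mathbf P)\ge c\,\big(\Lambda(K,m)\log^D(eK/m)\big)^{-(1+\alpha)}.$$

*Without any condition on $W$, we have $\mathcal R(\theta,\mathbf P)\ge cK^{-2(1+\alpha)}$.*

*(ii) There is a schedule $\theta\in[0,K^2]^K$, depending only on $K$, $m$, and $\alpha$, with*

$$\mathcal R(\theta,\mathbf P)\le C\,\Lambda(K,m)^{-(1+\alpha)},\qquad W(\theta)\le e^m\min\{1,3K^{-p}\}.$$

**Remark 1 (Role of the silver exponent).** Part (i) does not ask for convergence on non-quadratic functions. It applies, for example, to a schedule whose worst-case loss is $K^{100}$. Even that weak requirement holds the speed on quadratics to the silver exponent.

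**Remark 2 (Proximal methods).** The lower bounds also hold for ISTA with nonnegative steps when the worst case is taken over all composite convex problems, since the nonsmooth term may be zero.

### 4.2 Linear convergence

Let $K^\star(\kappa,r,m)$ be the least $K$ for which some $\theta\in\mathbf R_+^K$ satisfies

$$\max_{1/\kappa\le\lambda\le1}|q_\theta(\lambda)|\le e^{-r},\qquad W(\theta)\le e^m .$$

The first condition says that the distance to the solution contracts by $e^{-r}$ on every quadratic with spectrum in $[1/\kappa,1]$. The worst case $W$ is still taken over all smooth convex functions.

**Theorem 3.** *Let $\kappa\ge4$, $r\ge1$, and $m\ge0$, and put $\tau=\max\{1,\sqrt\kappa/(1+m/r)\}$. Then*

$$\frac{c\,r\sqrt\kappa\;\tau^{2/p-1}}{\log^D(e\tau)}\le K^\star(\kappa,r,m)\le C\,r\sqrt\kappa\;\tau^{2/p-1}.$$

For $m\le r$, this is the silver complexity $r\kappa^{1/p}$, up to logarithms. For $m\ge r\sqrt\kappa$, it is the Chebyshev complexity $r\sqrt\kappa$.

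**Remark 3 (Ordering Chebyshev steps).** For $K\ge\sqrt\kappa$, the $K$ Chebyshev steps for $[1/\kappa,1]$ achieve $r=K/\sqrt\kappa$. Theorem 3 then forces $\tau\le C$. Hence, for all sufficiently large $\kappa$, every ordering of these steps has $W(\theta)\ge e^{cK}$.

### 4.3 Consequences for DR-L2O

Let $\widehat{\mathbf P}_N$ be the empirical distribution of $N$ independent samples from $\mathbf P$. DR-L2O minimizes the robust risk $\mathcal R_\varepsilon(\theta,\widehat{\mathbf P}_N)$ over a box $\Theta$ [1]. This is the largest expected loss over a $1$-Wasserstein ball of radius $\varepsilon$ around the sampled Gram matrices and function values. The final objective gap is one coordinate of that representation, so it is $1$-Lipschitz, and

$$\mathcal R(\theta,\widehat{\mathbf P}_N)\le\mathcal R_\varepsilon(\theta,\widehat{\mathbf P}_N)\le\mathcal R(\theta,\widehat{\mathbf P}_N)+\varepsilon.\tag{3}$$

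**Corollary 1.** *Suppose Assumption 1 holds. Let $\Theta=[0,B]^K$ with $B\ge K^2$, let $1\le m\le K$, and let $0\le\varepsilon\le\Lambda(K,m)^{-(1+\alpha)}$. Almost surely, for all sufficiently large $N$, every DR-L2O minimizer $\theta_\varepsilon^\star$ satisfies*

$$\max\{1,\log W(\theta_\varepsilon^\star)\}\ge\frac{c\,m}{\log^D(eK/m)}.$$

The first bound of [1, Theorem 2] can improve on the second only when $\varepsilon$ is below the optimal PEP value, which is $O(K^{-p})$ here. Fix any $\delta>0$ and take $\varepsilon=K^{-p-\delta}$. For data with small enough $\alpha$, Corollary 1 gives $W(\theta^\star_\varepsilon)\ge\exp(K^\beta)$ for some $\beta>0$ and all large $K$. The second bound therefore cannot be strengthened from the risk to the worst-case loss, even at the cost of a polynomial factor.

By Theorem 2(i), changing the ambiguity set or the regularizer does not help, because every nonnegative schedule with the same risk pays this price.

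## 5 Conclusion

For nonnegative predetermined steps and power-law quadratic data, the designs between PEP and L2O follow the curve $\Lambda=K^pm^{2-p}$, up to logarithms. Here $m$ is the logarithm of the allowed worst-case loss.

The lower bounds have large constants and are not informative at the horizons $K\le15$ tested in [1]. We do not know whether their logarithmic factors can be removed. The hard instance depends on the schedule, as it does in PEP, so our results do not cover adaptive steps or the expected loss of randomized ones. The absence of momentum is also essential, since Nesterov's method reaches the scale $K^2$ with a worst-case guarantee.

## Appendix A. Related works

### A.1 Worst-case design of step sizes

Altschuler and Parrilo [6] introduced the silver schedule, and [7] gives the form of its guarantee that we use. Lower bounds progressed through [8, 9] to the silver exponent [10, 11]. Jeong and Hong [12] then proved the sharp order $K^{-p}$, even for real step sizes. These theorems determine how small $W$ can be. They do not restrict the speed on quadratics of a schedule with $W\ge1$, which is our subject. Conversely, our results do not recover the logarithm-free bound of [12].

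The closest earlier estimate to Theorem 1 that we know is [9, Lemma 4.1]. It bounds the sum of the steps in terms of the largest one, with the exponent $\log_2(1+\sqrt3)$ in place of $p$. It assumes that the largest step comes last and that $W\le1/4$.

Selecting checkpoint steps goes back to [8, 9]. Lemmas 1 and 2 below are a variant of the bending construction of [10], and Lemma 4 follows the extremal argument of [9]. We move the center of the circle in [10] off the coordinate axis and choose its offset separately in each gap. This reduces the loss from $\exp O(\sqrt{\log n\log\log n})$ to a power of $\log n$.

### A.2 Chebyshev steps

Chebyshev steps are classical [5]. Agarwal, Goel, and Zhang [13] study orderings that control perturbations on quadratics and ask about acceleration beyond them. Alternating long steps with damping blocks is familiar from projective integration [14], and silver blocks are joined by long steps in the anytime schedules of [15]. Proposition 2 uses the equilibrium property of the arcsine law [16], which also underlies the random schedules of [17]. We apply it to inverse eigenvalues.

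### A.3 Robust learning to optimize

Data-driven PEP was introduced in [2] and turned into a training objective in [1]. Sambharya, Bok, Matni, and Pappas [18] regularize training with a worst-case bound. To our knowledge, the optimal relation between risk and worst-case loss had not been determined for step-size schedules.

## Appendix B. Proofs for Section 3

### B.1 Proof of Proposition 1

Put $\vartheta_i=\pi i/(2M+1)$. We use the standard identities

$$\prod_{i=1}^M\Big(1-\frac{\sin^2\vartheta}{\sin^2\vartheta_i}\Big)=\frac{\sin((2M+1)\vartheta)}{(2M+1)\sin\vartheta},\qquad\prod_{i=1}^M4\sin^2\vartheta_i=2M+1.$$

By (2), the block $(S_j,b_i)$ multiplies the distance to $x^\star$ by at most $1+b_i\rho^{-j}\le5/(4\sin^2\vartheta_i)$. The product of these factors is at most $5^M$, and the last silver block does not increase the distance.

Now set $u=\lambda\rho^j/4$. Applying (2) to $\lambda x^2/2$ bounds the residual polynomial of $S_j$ in absolute value by $\min\{1,1/(4u)\}$. The long steps contribute $\prod_i(1-u/\sin^2\vartheta_i)$.

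For $u\le1$, the first identity gives $|q|\le\min\{1,1/((2M+1)\sqrt u)\}$. For $u\ge1$, the long steps contribute at most $(4u)^M/(2M+1)$ in absolute value, and the silver blocks at most $(4u)^{-M-1}$. The same bound on $|q|$ follows. Squaring it proves the claim. ∎

### B.2 Proof of Theorem 1

We build a function that passes a displacement from one coordinate to the next at selected steps. We then show that a displacement can be carried across any block of steps with a controlled loss. If long steps are frequent, they amplify it by more than the blocks between them reduce it.

**Lemma 1 (Planar component).** *For $0<\eta\le1/4$, there is a nonnegative convex $1$-smooth function $\varphi$ on $\mathbf R^2$ with the following properties.*

*(a) Both $\varphi$ and $\nabla\varphi$ vanish where $z_1\le0$ and $\eta z_1+z_2\le0$.*

*(b) The derivative $\partial_2\varphi$ vanishes where $z_2\le0$.*

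*(c) For any nonnegative steps with sum $s$, some gradient descent trajectory on $\varphi$ ends at $z=\nabla\varphi(z)=(\eta,1-\eta)$. It stays in the open positive quadrant and starts at a point $(X,Y)$ with $X\le\eta+(1+\eta)s$ and $Y\le e^{2/\eta}$.*

*Proof.* Let $o=(\eta,-\eta)$, and define

$$G=\{v:\|v-o\|\le1,\ v_2\ge0,\ v_1\ge\eta v_2\},\qquad\varphi(z)=\max_{v\in G}\big(v^Tz-\tfrac12\|v\|^2\big).$$

The set $G$ is compact and convex and contains $0$. Hence $\varphi$ is nonnegative and convex, and $\nabla\varphi$ is the projection onto $G$.

In case (a), $v^Tz\le v_2(\eta z_1+z_2)\le0$ for all $v\in G$. For (b), observe that $v\in G$ implies $(v_1,0)\in G$. The latter point is strictly closer to $z$ when $z_2\le0<v_2$.

For (c), we construct the trajectory backward in the variable $\zeta=z-o$. Let $\bar n=(\sqrt{1-\eta^2},\eta)$, and let $\mathcal K$ be the cone generated by $\bar n$ and $(0,1)$. If $\zeta\in\mathcal K$ and $\zeta_2\ge1$, the projection of $z$ onto the disc is $o+\zeta/\|\zeta\|$. This point lies in $G$, so it equals $\nabla\varphi(z)$. The endpoint $\zeta=(0,1)$ is of this kind.

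Given such a $\zeta$ and the preceding step $h$, put $\hat\zeta=\zeta+ho$. If $\hat\zeta\in\mathcal K$, take as predecessor

$$\zeta^-=\hat\zeta+h\,\hat\zeta/\|\hat\zeta\|.$$

Then $\zeta^-\in\mathcal K$, and $\zeta^-_2\ge\zeta_2$ because unit vectors in $\mathcal K$ have second coordinate at least $\eta$. The gradient there is $o+\hat\zeta/\|\hat\zeta\|$, so a step of length $h$ leads to $\zeta$.

To bound these predecessors, let $\Sigma=\zeta_1+\zeta_2$ and $u=(\zeta_1-\zeta_2)/\Sigma\in[-1,1]$. The coordinates of $\hat\zeta$ also sum to $\Sigma$, so $\|\hat\zeta\|\ge\Sigma/2$. Therefore

$$u^-=u+\frac{2\eta h}\Sigma,\qquad\frac{\Sigma^-}\Sigma=1+\frac h{\|\hat\zeta\|}\le\exp\frac{u^--u}\eta .$$

At the endpoint $\Sigma=1$. Thus $z_2\le\Sigma\le e^{2/\eta}$ throughout this phase.

The first time that $\hat\zeta\notin\mathcal K$, use the gradient $\bar v=o+\bar n$ for that step and all earlier ones. The point $\bar v\in G$ lies on the positive first axis, and the normal cone of $G$ there contains $\bar n$ and $(0,-1)$. For $z^-=z+h\bar v$, we have

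$$z^--\bar v=\hat\zeta+(h-1)\bar n .$$

Since $\hat\zeta_1\ge0$ and $\hat\zeta\notin\mathcal K$, this vector lies below the line spanned by $\bar n$. Its second coordinate is $z_2>0$, so its first coordinate is positive as well. It therefore lies in the normal cone, and it stays there when nonnegative multiples of $\bar v$ are added. So $\nabla\varphi=\bar v$ at all the remaining predecessors, and their second coordinate is constant.

Finally, $G\subset[0,1+\eta]\times\mathbf R_+$. This gives the bound on $X$ and the positivity of the trajectory. ∎

For a schedule $\theta$, define

$$y_k=\max\{\theta_k-2,0\},\qquad w_0=e^{64},\qquad\omega(w)=w\Big(1+\frac{16}{\log w}\Big)\quad\text{for }w\ge w_0 .$$

The function $\omega$ is increasing and concave, and $w\le\omega(w)\le2w$.

A set $\mathcal T\subseteq\{1,\dots,K\}$ of *checkpoints* divides the other indices into $|\mathcal T|+1$ intervals, possibly empty, which we call *gaps*. The weight of a gap $I$ and the cost of $\mathcal T$ are

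$$w(I)=w_0(|I|+1)+\sum_{k\in I}y_k,\qquad\mathcal C(\mathcal T)=\frac{\prod_{\text{gaps }I}\omega(w(I))}{\prod_{k\in\mathcal T}y_k}\in(0,\infty].$$

A gap whose steps sum to $s$ has weight at least $w_0+s$. Splitting a gap at an index $k$ leaves weights $w_L,w_R$ with $w(I)=w_L+y_k+w_R$.

**Lemma 2 (Chain).** *Every checkpoint set satisfies $2\sqrt{W(\theta)}\ge1/\mathcal C(\mathcal T)$.*

*Proof.* We may assume that the checkpoint steps $b_1,\dots,b_M$ all exceed $2$. Let gap $i$ have step sum $s_i$ and weight $w_i$. For $i\le M$, apply Lemma 1 with $\eta_i=4/\log w_i$ to the *halved* steps of gap $i$. This gives a function $\varphi_i$ and a starting point $(X_i,Y_i)$.

Put $d_i=X_i+Y_i/\eta_i$. Starting from $\Delta_1=1$ and $a_1=0$, define

$$\gamma_i=\Delta_i/d_i,\qquad a_{i+1}=\gamma_iY_i,\qquad\Delta_{i+1}=\gamma_i(1-\eta_i)(b_i/2-1).$$

On $\mathbf R^{M+1}$, let

$$f_i(x)=\gamma_i^2\,\varphi_i\Big(\frac{x_i-a_i}{\gamma_i}-\frac{Y_i}{\eta_i},\ \frac{a_{i+1}-x_{i+1}}{\gamma_i}\Big),\qquad i\le M,$$

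$$f_{M+1}(x)=\max_{0\le v\le\delta}\big(v(x_{M+1}-a_{M+1})-\tfrac12v^2\big),\qquad\delta=\frac{\Delta_{M+1}}{1+s_{M+1}}.$$

Set $f=\frac12\sum_if_i$. Terms of equal parity use disjoint coordinates, so $f$ is convex and $1$-smooth. By Lemma 1(a), $f_i$ and its gradient vanish when $x_i\le a_i$ and $x_{i+1}\ge0$. The last term vanishes when $x_{M+1}\le a_{M+1}$. Thus $0$ is a minimizer and $f(0)=0$. We start at $x^0=e_1$.

We claim that gap $i$ begins with $x_i=a_i+\Delta_i$ and with all later coordinates zero. This holds for $i=1$. If it holds for some $i\le M$, the argument of $\varphi_i$ starts at $(X_i,Y_i)$.

While that argument is in the positive quadrant, we have $x_i>a_i$ and $x_{i+1}<a_{i+1}$. Then $f_{i-1}$ does not act on $x_i$, by Lemma 1(b), and all terms after $f_i$ have zero gradient. The argument therefore follows the trajectory of Lemma 1(c). The checkpoint step moves its second coordinate to $(1-\eta_i)(1-b_i/2)$. This means $x_{i+1}=a_{i+1}+\Delta_{i+1}$, which proves the claim.

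In the last gap, $x_{M+1}-a_{M+1}$ decreases from $\delta(1+s_{M+1})$ to $\delta(1+s_{M+1}/2)$. Hence

$$W(\theta)\ge\tfrac12f_{M+1}(x^K)=\frac{\Delta_{M+1}^2}{4(1+s_{M+1})}\ge\frac{\Delta_{M+1}^2}{4\,\omega(w_{M+1})^2}.$$

It remains to bound $\Delta_{i+1}/\Delta_i=(1-\eta_i)(b_i-2)/(2d_i)$. Dropping the index, Lemma 1(c) gives

$$2d\le2\eta+(1+\eta)s+2\sqrt w/\eta\le(1+2\eta)w,$$

where we used $\log^2w\le8\sqrt w$. Also $(1+2\eta)/(1-\eta)\le1+4\eta$. Thus $\Delta_{i+1}/\Delta_i\ge(b_i-2)/\omega(w_i)$, and multiplying these ratios finishes the proof. ∎

The silver exponent enters through the next inequality, which corresponds to the composition rule of [7].

**Lemma 3.** *If $A,B\ge0$ and $A+B+AB\ge1$, then $A^\nu+B^\nu\ge1$.*

*Proof.* By monotonicity and symmetry, we may take $B=(1-A)/(1+A)$ and $0\le A\le A_0=\sqrt2-1$. The function $g(A)=A^\nu+B^\nu$ equals $1$ at both endpoints. Its derivative has the sign of

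$$\chi(A)=\log\frac{(1+A)^2}2+(1-\nu)\log\frac BA .$$

We have $\chi(0+)=\infty$, $\chi(A_0)=0$, and

$$A(1-A^2)\chi'(A)=2A(1-A)-(1-\nu)(1+2A-A^2).$$

This quadratic is negative at $0$. At $A_0$ it equals $2A_0(2\nu-\sqrt2)>0$, so it changes sign exactly once in between. Hence $\chi$ decreases and then increases to $0$, and it is first positive and then negative. Thus $g$ rises and then falls, and $g\ge1$. ∎

**Lemma 4 (Crossing a block).** *For $y\in\mathbf R_+^{n-1}$, let $V(y)=\min_{\mathcal T}\mathcal C(\mathcal T)$. There is an absolute constant $C_0$ such that*

$$V(y)\le v(n):=C_0\big(n\log^{48}(en)\big)^p .$$

*Proof.* The function $\Psi(w)=w^\nu/\log^{48}w$ is increasing for $w\ge w_0$, since $64\nu>48$. We show by induction that

$$\max_yV(y)=\omega(U_n)\quad\text{for some }U_n\ge w_0\text{ with }\Psi(U_n)\le n\Psi(w_0).\tag{4}$$

This implies first $\log U_n\le C\log(en)$ and then $U_n^\nu\le Cn\log^{48}(en)$, which proves the lemma. For $n=1$, take $U_1=w_0$.

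Let $n\ge2$. Making $k$ a checkpoint and optimizing on both sides gives

$$V(y)\le V(y_{<k})V(y_{>k})/y_k\le\omega(U_k)\omega(U_{n-k})/y_k.\tag{5}$$

So the positive continuous function $V$ tends to zero at infinity and has a maximizer $y$. Call $\mathcal T$ *optimal* if $\mathcal C(\mathcal T)=V(y)$. Under a small perturbation of $y$, all other costs stay above the original value $V(y)$.

*Step 1: every index belongs to an optimal set.* If $k$ belonged to none, increasing $y_k$ would increase every optimal cost, and hence $V$. In particular, all $y_k$ are positive.

*Step 2: there is a smallest nonempty optimal set.* Inserting a checkpoint $k$ into a gap multiplies the cost by

$$\frac{\omega(w_L)\omega(w_R)}{y_k\,\omega(w_L+y_k+w_R)}.$$

This factor is strictly increasing in $w_L$ and $w_R$, because $\omega'/\omega$ is strictly decreasing. Other checkpoints can only reduce those two weights. Insert the elements of $\mathcal T\setminus\mathcal T'$ one at a time into $\mathcal T\cap\mathcal T'$ and into $\mathcal T'$. Comparing the factors gives

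$$\mathcal C(\mathcal T\cup\mathcal T')\,\mathcal C(\mathcal T\cap\mathcal T')\le\mathcal C(\mathcal T)\,\mathcal C(\mathcal T').$$

If the sets are nonempty and disjoint, the first comparison is strict. Hence the intersection of two nonempty optimal sets is nonempty and optimal. Let $\mathcal T_0$ be the intersection of all nonempty optimal sets.

*Step 3: the empty set is optimal.* Otherwise, decreasing $y_k$ for some $k\in\mathcal T_0$ would increase every optimal cost. This conclusion holds at every maximizer.

*Step 4: $\mathcal T_0$ is a singleton.* Suppose it contains distinct indices $i,k$ with $y_i\ge y_k$. Multiply $y_i$ by a number slightly above $1$, and divide $y_k$ by the same number. The costs of the nonempty optimal sets do not change, while $\mathcal C(\emptyset)$ increases. We obtain a maximizer that contradicts Step 3.

*Step 5: induction.* Write $\mathcal T_0=\{k\}$, let $w_L,w_R$ be its gap weights, and put $U_n=w_L+y_k+w_R$. Then

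$$V(y)=\omega(U_n)=\omega(w_L)\omega(w_R)/y_k .$$

We have $V(y_{<k})\le\omega(w_L)$ and $V(y_{>k})\le\omega(w_R)$, and (5) forces equality in both. Thus $w_L\le U_k$ and $w_R\le U_{n-k}$.

By symmetry, assume $w_L\le w_R$, and put $\gamma=(1+16/\log w_L)^2$. Then $y_k\le\gamma w_Lw_R/U_n$. Lemma 3 applies to $A=\gamma w_L/U_n$ and $B=w_R/U_n$, and gives

$$U_n^\nu\le\gamma w_L^\nu+w_R^\nu .$$

Since $U_n\ge2w_L$ and $24\log2>16$, Bernoulli's inequality gives $\gamma\le(\log U_n/\log w_L)^{48}$. Dividing by $\log^{48}U_n$, we obtain

$$\Psi(U_n)\le\Psi(w_L)+\Psi(w_R)\le n\Psi(w_0).$$

This proves (4). ∎

*Proof of Theorem 1.* Let $M(u)$ be the number of steps of length at least $u$. Fix $4\le u\le t$ and write $M=M(u)$. These steps separate $M+1$ blocks, of lengths $n_0-1,\dots,n_M-1$, where $\sum_in_i=K+1$. Put $\bar n=(K+1)/(M+1)$.

Choose as checkpoints the $M$ long steps together with a minimum-cost set in each block. Each long step has $y_k\ge u/2$, and $\log v$ is concave on $[1,\infty)$. Lemmas 2 and 4 give

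$$u\sqrt{W(\theta)}\ge\frac{(u/2)^{M+1}}{\prod_iv(n_i)}\ge\Big(\frac u{2v(\bar n)}\Big)^{M+1}.$$

If $v(\bar n)\le u/(2e)$, this yields $M\le\log u+m/2$. Otherwise, either $\bar n\ge u$ or $\bar n\log^{48}(eu)\ge cu^\nu$. In both cases,

$$M\le2K/\bar n\le CKu^{-\nu}\log^{48}(eu).$$

For $u<4$, we use $M(u)\le K$. Hence, for every $0<u\le t$,

$$M(u)\le CKu^{-\nu}\log^{48}(et)+\log t+m .$$

Since $\mu_\theta(t)=t^{-1}\int_0^tM(u)\,du$ and $\nu<1$, the theorem follows. ∎

### B.3 Proof of Proposition 2

The logarithmic potential of the arcsine law is [16, Chapter I]

$$\mathbf E\log|\xi-h|=\begin{cases}\log\dfrac{T-t}4,&h\in[t,T],\\[2ex]2\log\dfrac{\sqrt{|T-h|}+\sqrt{|t-h|}}2,&h\in\mathbf R\setminus[t,T].\end{cases}\tag{6}$$

It is smallest on $[t,T]$. Define

$$g(h)=-\mathbf E\log|1-h/\xi|=\mathbf E\log\xi-\mathbf E\log|\xi-h|.$$

With $x=\sqrt{t/T}\le1/2$, we get $g(h)\le g(t)=\log\frac{1+x}{1-x}\le3x$ for all $h\ge0$.

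On $[0,t)$, the derivative $g'(h)=((t-h)(T-h))^{-1/2}$ is increasing, and $g(0)=0$. So $g(h)\le(h/t)g(t)$ there. Thus $g(h)\le3x\min\{1,h/t\}$ for all $h\ge0$, and summing over the steps proves the claim. ∎

## Appendix C. Proofs for Section 4

### C.1 Proof of Theorem 2

**Lower bound.** Take any $t\ge1/\lambda_0$, and put $T=4t\max\{1,\mu_\theta(t)\}^2$. Let $\varrho$ be the arcsine density on $[t,T]$. Proposition 2 gives $\mathbf E\log q_\theta(1/\xi)^2\ge-3$. Evaluating (6) at the two endpoints gives

$$-\mathbf E\log\varrho(\xi)=\log\frac{\pi(T-t)}4\ge\log\frac T2 .$$

By Jensen's inequality,

$$\int_t^Tq_\theta(1/\xi)^2\,d\xi=\mathbf E\,\frac{q_\theta(1/\xi)^2}{\varrho(\xi)}\ge\frac T{2e^3}.$$

Substituting $\lambda=1/\xi$ in (1), we obtain

$$\mathcal R(\theta,\mathbf P)\ge\frac{c_1}2\int_t^T\xi^{-\alpha-2}q_\theta(1/\xi)^2\,d\xi\ge\frac{c_1}{4e^3}\,T^{-(1+\alpha)}.$$

If $W(\theta)\le e^m$, choose $t=(K/m)^p/\lambda_0$. Theorem 1 and $m\ge1$ give $\mu_\theta(t)\le Cm\log^{48}(eK/m)$. Hence $T\le C\Lambda(K,m)\log^{96}(eK/m)$.

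For an arbitrary schedule, choose $t=1/\lambda_0$. Then $\mu_\theta(t)\le K$ gives $T\le CK^2$. This proves (i).

**Upper bound.** Put $J=\lfloor\alpha\rfloor+2$ and $M=\lfloor m/(4J)\rfloor$. Let $j\ge0$ be the largest integer with $J((M+1)2^j-1)\le K/2$. It exists because $JM\le K/4$. Run $H_{j,M}$ a total of $J$ times, then run the longest silver schedule $S_{j'}$ with at most $K/2$ steps, and pad with zeros.

The $J$ repetitions multiply the squared distance by at most $25^{JM}\le e^m$. Since $2^{j'}>K/4$, (2) gives

$$W(\theta)\le\tfrac12e^m\rho^{-j'}\le e^m\min\{1,3K^{-p}\}.$$

Maximality of $j$ gives $2^j>K/(4J(M+1))$, and we also have $M+1\ge m/(4J)$. Thus $\Lambda_0\ge\Lambda(K,m)/(64J^2)$. The last silver block does not increase $|q_\theta|$. Since $J>1+\alpha$, Proposition 1 and (1) yield

$$2\mathcal R(\theta,\mathbf P)\le c_2\int_0^\infty\lambda^\alpha\min\{1,(\Lambda_0\lambda)^{-J}\}\,d\lambda+\min\{1,(\Lambda_0\lambda_0)^{-J}\}\le C\Lambda_0^{-(1+\alpha)}.$$

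It remains to check the size of the steps. For $K=1$ the only step is zero. For $K\ge2$, both $(M+1)2^j$ and $2^{j'}$ are at most $K$. Each silver block then has sum at most $K^2$, and $b_i\le\rho^j(2M+1)^2/16\le K^2$. ∎

### C.2 Proof of Theorem 3

**Lower bound.** Let $\theta$ satisfy both constraints. Proposition 2 with $T=\kappa$ gives

$$\mu_\theta(t)\ge\frac r3\sqrt{\kappa/t},\qquad1\le t\le\kappa/4.\tag{7}$$

At $t=1$, this gives $K\ge r\sqrt\kappa/3$, which settles the case $\tau\le100$.

For $\tau>100$, take $t=(\tau/(12\log\tau))^2$, which lies in $[1,\kappa/4]$. The right side of (7) then equals $4(r+m)\log\tau$, which is at least $2(\log t+m)$. Theorem 1 therefore gives

$$CKt^{-\nu}\log^{48}(et)\ge\frac r6\sqrt{\kappa/t}.$$

Substituting $t$ yields $K\ge c\,r\sqrt\kappa\,\tau^{2\nu-1}/\log^{49}(e\tau)$.

**Upper bound.** Put $J=\lceil r\rceil$ and $M=\lfloor\min\{m/(4J),\sqrt\kappa\}\rfloor$. Let $j$ be the least integer with $\Lambda_0\ge e^2\kappa$. Since $M+1\le2\sqrt\kappa$, we have $j\ge1$, and minimality gives $2^j\le C(\kappa/(M+1)^2)^\nu$.

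Run $H_{j,M}$ a total of $J$ times. Proposition 1 gives $|q_\theta|\le e^{-J}$ on $[1/\kappa,1]$ and $W(\theta)\le25^{JM}/2\le e^m$. The number of steps is at most

$$J(M+1)2^j\le C\,r\sqrt\kappa\,\Big(\frac{\sqrt\kappa}{M+1}\Big)^{2\nu-1}.$$

Finally, $M+1\ge\frac19\min\{1+m/r,\sqrt\kappa\}=\sqrt\kappa/(9\tau)$, which gives the stated bound. ∎

### C.3 Proof of Corollary 1

For fixed $K$, the loss on a quadratic instance is a linear combination of finitely many bounded spectral moments, with coefficients bounded on $\Theta$. By the strong law of large numbers, $\mathcal R(\cdot,\widehat{\mathbf P}_N)$ converges to $\mathcal R(\cdot,\mathbf P)$ uniformly on $\Theta$, almost surely. Together with (3) and Theorem 2(ii), this gives, for all large $N$,

$$\mathcal R(\theta^\star_\varepsilon,\mathbf P)\le C\Lambda(K,m)^{-(1+\alpha)}.$$

Let $m'=\max\{1,\log W(\theta^\star_\varepsilon)\}$. If $m'\ge m$, there is nothing to prove. Otherwise, apply Theorem 2(i) with $m'$, using the exponent $96$ from its proof. The ratio $x=m/m'$ then satisfies $x^{2-p}\le C\log^{96}(exK/m)$. Since $96/(2-p)<132$,

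$$x^{1/132}\le C\big(\log x+\log(eK/m)\big).$$

The term $C\log x$ is at most $\frac12x^{1/132}$ plus a constant. Hence $x\le C\log^{132}(eK/m)$, as claimed. ∎
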